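# Building Sparse Generalized Linear Models with Unbounded Coefficients: Sequential Conditioning under Covariate Overlap

Claude

*Autonomous unpublished manuscript*

**Summary:** The theory of sequential conditioning assumes that the regression coefficients have bounded $\ell_1$ norm. Existing ways of avoiding such a bound rely mainly on Gaussian-like or independent covariates, which excludes dependent discrete data such as genotypes. We remove the bound when the $s$ active covariates are bounded and retain some randomness given the other covariates. For logistic regression with $p\ge n$ and a large enough fixed constant in the extended Bayesian information criterion, the original procedure has squared Hellinger risk $O(s\log p\,\log^3 n/n)$, uniformly over all coefficient values. This holds for latent variable designs and bounded-degree Markov designs with conditional variances bounded below, and is minimax up to logarithms. For binary covariates, overlap alone suffices, with $s^2$ in place of $s$. Thus every sparse halfspace can be learned attribute-efficiently in polynomial time under overlap, and statistical query algorithms cannot avoid the factor $s^2$. For binary covariates with overlap, a stratified version handles any unknown monotone link, and hence any dichotomized generalized linear model, with a sample size polynomial in $s$ and in the inverse accuracy and nearly linear in $\log p$.

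**Key words:** attribute-efficient learning; extended Bayesian information criterion; overlap; separation; sequential conditioning; sure screening.

## 1. Introduction

Genomic studies often seek a small logistic model among very many markers. Marginal screening (Fan and Lv, 2008) can miss variables that matter only jointly, and conditional screening (Barut et al., 2016) needs a good conditioning set in advance. Zheng, Hong and Li (2020), hereafter ZHL, proposed sequential conditioning (SC) to address both problems. SC carries the current fit as an offset, adds the covariate with the best one-dimensional likelihood, refits, and stops by the extended Bayesian information criterion (EBIC; Chen and Chen, 2008). Their aim was one procedure, with one fixed constant, that delivers a final model on any data set.

Their theory requires a constant bound on the $\ell_1$ norm of the coefficients of every working model (their Condition (A)). In logistic regression, the curvature that this guarantees is exponentially small in the bound. The condition excludes strong effects, near separation, and even a growing number $s$ of effects of size $s^{-1/2}$.

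The same obstacle appears throughout the literature. Analyses of greedy selection use restricted strong convexity or the norm of a comparator (Shalev-Shwartz et al., 2010; Elenberg et al., 2018; Axiotis and Sviridenko, 2023). Matsumoto and Mazumdar (2025) obtained nearly optimal sparse estimation at every signal strength, for independent Gaussian covariates. Chardon et al. (2024) analyzed the low-dimensional maximum likelihood estimator under margin conditions, and showed that these can fail even for independent binary covariates.

With binary covariates and no noise, the question becomes attribute-efficient learning. Can a halfspace depending on $s$ of $p$ bits be learned to error $\varepsilon$ in polynomial time from $\mathrm{poly}(s,1/\varepsilon,\log p)$ examples? The question goes back to Blum (1990) for decision lists. Winnow (Littlestone, 1988) pays for the size of the integer weights, which can be $2^{\Omega(s\log s)}$ (Håstad, 1994). For independent bits, marginal screening suffices. Long and Servedio (2006) allowed dependence when the law of the relevant bits is not much more concentrated than the uniform law, but their bound for halfspaces is superpolynomial in $1/\varepsilon$. To our knowledge, no polynomial bound was available for general dependent bits, even after independent random flipping.

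We remove the coefficient bound under a condition that, for binary covariates, follows from overlap: each active bit has conditional probability in $[\delta,1-\delta]$ given the other bits. The argument uses the structure of SC. The offset depends only on the conditioning set, and so does the set of observations that the offset leaves undecided. However irregular that set is, the omitted covariates remain random on it.

This has three consequences. First, for bounded active covariates, unmodified logistic SC has a risk bound that does not involve the coefficients. The bound is nearly minimax for nondegenerate latent variable and Markov designs. Second, sparse halfspaces are attribute-efficiently learnable under overlap, with a dependence on $s$ that matches a statistical query lower bound. Third, for binary covariates, stratifying on the offset gives a polynomial sample size for every monotone link, with no continuity assumption.

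Several tools are borrowed. Bresler (2015) and Klivans and Meka (2017) used overlap, together with bounded coefficients, to learn graphical models. We also use self-concordance (Bach, 2010), the small-ball method (Mendelson, 2015), and the penalized likelihood argument of Barron and Cover (1991). The stratified procedure draws on Kalai (2004), Kalai and Sastry (2009) and Hébert-Johnson et al. (2018). Its trimming step follows Blum et al. (1998) and Dunagan and Vempala (2004).

Section 2 describes the procedures and Section 3 states their properties. Section 4 gives examples and lower bounds, and Section 5 concludes. All proofs are in the Supporting Information that follows the references.

## 2. Sequential Conditioning with Unrestricted Coefficients

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, with $Y\in\{0,1\}$ and $\mathbf X=(1,X_1,\dots,X_p)^{\rm T}$. Throughout, $p\ge n\ge3$. Write $\mathbb E_n$ and $\mathbb P_n$ for sample means and frequencies. The function $\pi_*(\mathbf X)=P(Y=1\mid\mathbf X)$ depends only on the covariates in a set $\mathcal M\subset\{1,\dots,p\}$ of size $s\ge1$.

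For $S\subset\{1,\dots,p\}$, let $\Theta_S$ be the set of coefficient vectors whose slopes vanish outside $S$. The intercept is always free. With $b(t)=\log(1+e^t)$ and $\mu=b'$, put
$$
L(\theta)=\mathbb E_n\{b(\mathbf X^{\rm T}\theta)-Y\mathbf X^{\rm T}\theta\},\qquad L_S=\inf_{\theta\in\Theta_S}L(\theta).
$$
Under separation the infimum is not attained, so all minimizations are carried out to within $\zeta=n^{-4}$. The EBIC with constant $\eta$ charges each covariate $\lambda=\eta\log p+(\log n)/2$ units of log-likelihood.

**Algorithm 1 (SC, as in ZHL)**

1. **(Initialization)** Set $S_0=\emptyset$ and choose $\theta_0\in\Theta_{S_0}$ with $L(\theta_0)\le L_{S_0}+\zeta$.
2. **(Repeat)** Choose $j\notin S_k$ minimizing $\inf_uL(\theta_k+ue_j)$ to within $\zeta$. Set $S_{k+1}=S_k\cup\{j\}$ and choose $\theta_{k+1}\in\Theta_{S_{k+1}}$ with $L(\theta_{k+1})\le L_{S_{k+1}}+\zeta$.
3. **(Stop)** If $n\{L(\theta_k)-L(\theta_{k+1})\}<\lambda$, or no covariate remains, return $\hat k=k$, $\widehat{\mathcal M}=S_k$ and $\hat\theta=\theta_k$.

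For rational data this takes polynomial time, regardless of the size of the coefficients (Section S1).

The second procedure is for $X_j\in\{-1,1\}$ and an unknown link. It takes inputs $d\ge1$ and $0<\varepsilon<1/2$, and sets
$$
\tau_2=\varepsilon^4/d,\qquad m=1+\lceil2/\tau_2\rceil,\qquad \Lambda=m^3\log n/\varepsilon^2,\qquad \tau_1=\varepsilon^2/(\Lambda d).
$$
Let $\tilde x_S=(1,x_S^{\rm T})^{\rm T}$. For a set $A$ of covariate values, let $G(A)=\sum_{i:\mathbf X_i\in A}\tilde{\mathbf X}_{iS}\tilde{\mathbf X}_{iS}^{\rm T}$, with pseudoinverse $G(A)^+$. To *trim* $A$, form
$$
A'=\{x\in A:\tilde x_S^{\rm T}G(A)^+\tilde x_S\le\Lambda/n\}.
$$
Return $A'$ if $G(A')\succeq G(A)/2$, and otherwise repeat with $A'$ in place of $A$.

**Algorithm 2 (stratified SC)**

1. **(Initialization)** Set $S=\emptyset$ and the offset $q\equiv0$.
2. **(Repeat)** Trim each stratum $\{x:l\varepsilon\le q(x)<(l+1)\varepsilon\}$. Make one of the following updates on one trimmed stratum $A$, then clip $q$ to $[0,1]$ and round it down to a multiple of $1/n$.
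   - If the least squares fit of $Y-q$ on $\tilde{\mathbf X}_S$ within $A$ lowers $\mathbb E_n(Y-q)^2$ by at least $\tau_1$, add that fit to $q$ on $A$.
   - If $c_j=\mathbb E_n\{1_A(Y-q)X_j\}$ satisfies $c_j^2\ge\tau_2$ for some $j\notin S$, add $j$ to $S$ and add $c_jx_j$ to $q$ on $A$.
3. **(Stop)** When no update is available, return $S$ and $q$.

## 3. Theoretical Properties

The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $C_\xi$ depends only on $\xi$. We use the following conditions.

**(C1)** $|X_j|\le K$ for every $j\in\mathcal M$.

**(C2)** There are $\kappa,\delta>0$ such that, for every $T\subset\mathcal M$, every $v\in\mathbb R^T$ and every measurable function $t$,
$$
P\{|v^{\rm T}\mathbf X_T-t(\mathbf X_{T^c})|\ge\kappa\|v\|_1\mid\mathbf X_{T^c}\}\ge\delta\quad\text{almost surely.}
$$

**(C3)** $\lambda\ge(1+\xi)(\log p+2\log n)$ for some $0<\xi\le1$.

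Condition (C1) is ZHL's boundedness condition, restricted to the active covariates. Condition (C2) replaces their sparse eigenvalue condition. It asks more in that it is conditional, and less in that the inactive covariates may be collinear with one another or have no moments. Condition (C3) holds with $\eta=3$ and $\xi=1/6$ for all $p\ge n$. When $\log n=o(\log p)$, it eventually holds for any fixed $\eta>1$.

The design enters the bounds only through
$$
d=\Big(\frac K{\kappa\delta}\Big)^2,\qquad D=\frac{d\log^3n}{\delta}.
$$
Section 4 shows that $d=O(s)$ for common dependent designs and that $d=s^2/\delta^2$ under overlap.

The first theorem is the counterpart of ZHL's bound on the likelihood increment. It needs neither bounded coefficients nor a minimum signal.

**Theorem 3.1.** *Under (C1) and (C2), there is an event of probability at least $1-1/p$, determined by the covariates alone, on which the following holds for every response vector in $\{0,1\}^n$ and every $S$. If*
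$$
L_S>L_{\mathcal M}\quad\text{and}\quad L_S\ge\frac{C(|S|+s)\log p\,\log n}{\delta n},\tag{1}
$$
*then every $\theta\in\Theta_S$ with $L(\theta)\le L_S+\zeta$ satisfies*
$$
\min_{j\in\mathcal M\setminus S}\inf_uL(\theta+ue_j)\le L_S-\frac cd\min\Big\{L_S-L_{\mathcal M},\frac{L_S}{\log n}\Big\}+\frac2{n^2}.
$$

Thus each step closes a definite fraction of the gap to the true model, until that gap is small. This gives an oracle inequality that does not require the logistic model to be correct.

**Theorem 3.2.** *Under (C1)–(C3), on the event of Theorem 3.1 and for every response vector, Algorithm 1 satisfies*
$$
nL(\hat\theta)+\hat k\lambda\le nL_{\mathcal M}+CD\lambda .
$$

We say that *the logistic model holds* if $\pi_*(x)=\mu(x^{\rm T}\beta)$ for some $\beta\in\Theta_{\mathcal M}$, or if $\pi_*$ is a pointwise limit of such functions. The limits allow infinite effects. Let
$$
h^2(u,v)=1-\sqrt{uv}-\sqrt{(1-u)(1-v)},\qquad \mathcal H(\theta)=E\,h^2\{\mu(\mathbf X^{\rm T}\theta),\pi_*(\mathbf X)\}
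$$
be the squared Hellinger distance and the risk at a new observation. Our main result is the following.

**Theorem 3.3.** *Suppose that (C1)–(C3) and the logistic model hold. With probability at least $1-3/p$, whatever the values of the coefficients, Algorithm 1 satisfies*
$$
\hat k\le C_\xi D,\qquad \mathcal H(\hat\theta)\le C_\xi D\lambda/n .
$$

When coefficients are unrestricted, their size no longer measures importance, because a large coefficient may act only on a rare subpopulation. Let $\mathbf X^{(j)}$ be $\mathbf X$ with $X_j$ redrawn from its conditional law given the other covariates. Define the influence of $X_j$ as $I_j=E\,h^2\{\pi_*(\mathbf X),\pi_*(\mathbf X^{(j)})\}$.

**Corollary 3.1.** *Under the conditions of Theorem 3.3, with probability at least $1-3/p$, the set $\widehat{\mathcal M}$ contains every $j$ with $I_j\ge C_\xi D\lambda/n$. If every $j\in\mathcal M$ meets this bound, then on the same event*
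$$
\{j\in\widehat{\mathcal M}:n(L_{\widehat{\mathcal M}\setminus\{j\}}-L_{\widehat{\mathcal M}})>(\hat k+12)\lambda\}=\mathcal M .
$$

For comparison, let $s,K,\kappa,\delta,\eta$ be fixed, let the coefficients be bounded, and let $\log p=n^{o(1)}$. Then $I_j$ is at least of order $\beta_j^2$, so the corollary covers $|\beta_j|\ge n^{-\alpha}$ for every $\alpha<1/2$. ZHL's signal condition, stated for conditional covariances, requires $\alpha<1/4$, and their general screening result requires $\alpha<1/6$.

The noiseless case answers the learning question of Section 1 under overlap.

**Corollary 3.2.** *Let $X_j\in\{-1,1\}$, and let $Y$ be any linear threshold function of the covariates in $\mathcal M$. Run Algorithm 1 with $\eta=3$. With probability at least $1-3/p$, the classifier $1\{\mathbf X^{\rm T}\hat\theta>0\}$ has error at most*

1. *$Cs^2\log p\,\log^3n/(\delta^3n)$, if $\delta\le P(X_j=1\mid\mathbf X_{-j})\le1-\delta$ for every $j\in\mathcal M$;*
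2. *$Cs\log p\,\log^3n/(\delta^4n)$, if the covariates are obtained from an arbitrary random sign vector by flipping each coordinate independently with probability $\delta\le1/2$.*

The algorithm needs neither $s$ nor $\delta$. Decision lists of length $s$ are a special case. The last theorem leaves the logistic link behind, at the price of a larger polynomial.

**Theorem 3.4.** *Let $X_j\in\{-1,1\}$ satisfy (C2), and let $\pi_*(x)=f(x^{\rm T}\beta)$ for an arbitrary $\beta\in\Theta_{\mathcal M}$ and an arbitrary nondecreasing $f$. Run Algorithm 2 with $d=(\kappa\delta)^{-2}$. If*
$$
n\ge(d\log n/\varepsilon)^C\log p,
$$
*then it stops in polynomial time with $|S|\le2d/\varepsilon^4$. With probability at least $1-1/p$,*
$$
E|q(\mathbf X)-\pi_*(\mathbf X)|\le C\varepsilon,
$$
*and $S$ contains every $j$ with $E|\pi_*(\mathbf X)-\pi_*(\mathbf X^{(j)})|>2C\varepsilon$.*

An exponential family is stochastically increasing in its natural parameter. Theorem 3.4 therefore applies to the outcome of any canonical generalized linear model, including counts, once it is dichotomized at a fixed or independent random threshold. It also covers halfspaces whose labels are flipped at a constant rate.

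## 4. Examples and Lower Bounds

The following designs satisfy (C2). In the first two, we assume (C1).

*Example 1 (latent variables).* The covariates are independent given an arbitrary latent variable, and the active ones have conditional variance at least $\nu>0$. This covers hidden Markov and latent class models with nondegenerate emissions. One can take $\kappa=\{\nu/(2s)\}^{1/2}$ and $\delta=\nu/(224K^2)$.

*Example 2 (Markov dependence).* The covariates obey the global Markov property on a graph of maximal degree $\Delta$, and $\mathrm{var}(X_j\mid\mathbf X_{-j})\ge\nu$ for $j\in\mathcal M$. One can take $\kappa=[\nu/\{2s(\Delta+1)\}]^{1/2}$ and the same $\delta$.

*Example 3 (overlap).* The active covariates are signs with $\delta\le P(X_j=1\mid\mathbf X_{-j})\le1-\delta$, and the dependence is otherwise arbitrary. One can take $\kappa=1/s$.

With $K,\nu,\Delta,\eta,\xi$ fixed, Theorem 3.3 gives the risk $O(s\log p\,\log^3n/n)$ in Examples 1 and 2. A standard argument shows that only logarithmic factors could be saved.

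**Proposition 4.1.** *Let the covariates be independent uniform signs, with $s\le p/8$ and $s\log(p/s)\le n$. The minimax expected squared Hellinger risk over $s$-sparse logistic models is at least $cs\log(p/s)/n$.*

Under overlap alone, there is a computational obstacle to replacing $s^2$ by $s$. A statistical query algorithm sees the distribution only through expectations of functions with values in $[-1,1]$, each answered to within a given tolerance. Attaining tolerance $\tau$ by a sample mean takes about $\tau^{-2}$ observations.

**Proposition 4.2.** *For each $a>0$ there is $C_a$ with the following property. Let $s\to\infty$ through odd values, with $p\ge2s^2$. Every algorithm making at most $p^a$ queries of tolerance $C_a/s$ has expected error at least $1/2-o(1)$, for some $s$-sparse halfspace, some design with overlap $1/9$, and some admissible answers.*

The construction is a discrete analogue of the negatively correlated designs of Kelner et al. (2024). The counting argument follows Feldman et al. (2017).

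Finally, an unconditional eigenvalue condition cannot replace (C2).

**Proposition 4.3.** *Let $\log p=o(n)$ and let (C3) hold with fixed $\xi$. There are uniformly bounded, centered covariates, whose covariance eigenvalues are bounded away from zero and infinity for large $n$, and a halfspace with $s=2$, for which Algorithm 1 has classification error at least $1/4$ with probability tending to one.*

## 5. Concluding Remarks

When the active covariates are bounded and conditionally nondegenerate, logistic SC works with one fixed EBIC constant from weak effects to complete separation. This supports the tuning-free use that ZHL intended, although (C3) asks for a larger constant than they used in their simulations.

Several questions remain. We do not claim that the factor $\log^3n$, the powers of $\delta$, or the influence threshold in Corollary 3.1 is sharp. The polynomial in Theorem 3.4 is large, so that theorem establishes feasibility rather than a practical method. Our results do not settle attribute-efficient learning for arbitrary distributions.

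## Supporting Information

### S1. Preliminaries

Taking $t=0$ in (C2) gives $\kappa\le K$, so $d\ge\delta^{-2}\ge1$. Taking also $T=\mathcal M$ and averaging $E(v^{\rm T}\mathbf X_{\mathcal M})^2$ over sign vectors $v$ gives $\delta\kappa^2s^2\le sK^2$. Hence $s\le d$.

Let $\mathrm{Ent}$ and $\mathrm{KL}$ denote Bernoulli entropy and divergence. Since $|b'''|\le b''$, we have $e^{-|z|}\le b''(t+z)/b''(t)\le e^{|z|}$. Integrating twice gives
$$
\mathrm{KL}\{\mu(t),\mu(t+z)\}=b(t+z)-b(t)-\mu(t)z\ge b''(t)\min(|z|,z^2)/3,\tag{S1}
$$
$$
\log(1-\pi+\pi e^z)\le\pi z+\pi(1-\pi)z^2\qquad(|z|\le1,\ 0\le\pi\le1).\tag{S2}
$$

We use the relative deviation inequality of Vapnik and Chervonenkis in the following form. It follows from Theorem 5.1 of Boucheron et al. (2005) and $\sqrt{xy}\le(x+y)/2$.

**Lemma S1.** *Suppose that a class of sets has at most $N$ traces on any $2n$ points, and let $r=4\log(8N/\alpha)/n$. With probability at least $1-\alpha$, every set $A$ in the class satisfies $P(A)\le2\mathbb P_n(A)+r$ and $\mathbb P_n(A)\le2P(A)+r$.*

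By Sauer's lemma, a class of VC dimension $k$ has at most $(l+1)^k$ traces on $l$ points. The next lemma is the usual duality between likelihood and entropy, in a form that allows separation.

**Lemma S2.** *For each $S$ there is $\hat\pi\in[0,1]^n$, a limit of fitted probability vectors from $\Theta_S$, with the following properties. The vector $g=\mathbb E_n\{(Y-\hat\pi)\mathbf X\}$ vanishes on $S\cup\{0\}$, and for all $v\in\mathbb R^{p+1}$,*
$$
L_S=\mathbb E_n\mathrm{Ent}(\hat\pi),\qquad L_S-L(v)=g^{\rm T}v-\mathbb E_n\mathrm{KL}\{\hat\pi,\mu(\mathbf X^{\rm T}v)\}.\tag{S3}
$$

*Proof.* Take a minimizing sequence $\theta^{(l)}\in\Theta_S$ whose fitted probabilities converge, and call the limit $\hat\pi$. For $j\in S\cup\{0\}$,
$$
L(\theta^{(l)}+ue_j)-L(\theta^{(l)})\to\mathbb E_n\{\log(1-\hat\pi+\hat\pi e^{uX_j})-uYX_j\}.
$$
The limit is nonnegative and vanishes at $u=0$. Its derivative there, $-g_j$, is therefore zero. Direct calculation gives
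$$
L(v)=\mathbb E_n\mathrm{Ent}(\hat\pi)+\mathbb E_n\mathrm{KL}\{\hat\pi,\mu(\mathbf X^{\rm T}v)\}-g^{\rm T}v .
$$
Setting $v=\theta^{(l)}$ and passing to the limit proves the first identity, and the second follows. ∎

*Computation.* Take $\theta\in\Theta_S$ with $L(\theta)\le L_S+\zeta/4$. Its margins $(2Y_i-1)\mathbf X_i^{\rm T}\theta$ exceed $-n$. Round each margin down to a multiple of $\zeta/4$ and cap it at $\lceil\log(4/\zeta)\rceil$. Requiring margins at least this large defines a feasible linear program of polynomial size. It has a solution of polynomial bit length, and that solution has loss at most $L_S+3\zeta/4$. The ellipsoid method on a ball whose radius has polynomial bit length therefore finds a $\zeta$-minimizer in polynomial time. The same argument applies to the one-dimensional searches.

### S2. Proof of Theorem 3.1

*Step 1: the event.* For $0\le k\le p$, consider all sets
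$$
\{x:|x^{\rm T}\theta|\le z\}\cap\{x:|x^{\rm T}w|\ge a\},\qquad\theta,w\in\Theta_{S\cup\mathcal M},\quad|S|=k,\quad z,a\ge0 .
$$
Each is a fixed Boolean combination of four halfspaces in at most $k+s$ variables. The class thus has at most $p^k(2n+1)^{4(k+s+1)}$ traces on $2n$ points. Apply Lemma S1 for each $k$ with $\alpha=1/\{p(p+1)\}$. With probability at least $1-1/p$, its conclusions hold for all $k$ with $r=r_k=C(k+s)\log p/n$. This event does not involve the responses.

*Step 2: curvature in the omitted directions.* Fix $S$ satisfying (1). Put $k=|S|$ and $T=\mathcal M\setminus S$, which is nonempty. Take $\hat\pi$ and $g$ from Lemma S2, and let $V=\mathbb E_n\{\hat\pi(1-\hat\pi)\}$.

For $u\le1/2$, concavity gives $\mathrm{Ent}(u)\le u\log(e/u)\le u\log n+1/n$. Thus $L_S\le2V\log n+1/n$. If the constant in (1) is large enough, then
$$
V\ge\frac{L_S}{4\log n}\ge\frac{2r_k}\delta.\tag{S4}
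$$

Let $v\in\Theta_{\mathcal M}$, $\theta'\in\Theta_S$ and $a=\kappa\|v_T\|_1$. Define
$$
B_z=\{|\mathbf X^{\rm T}\theta'|\le z\},\qquad F=\{|\mathbf X^{\rm T}(v-\theta')|\ge a\}.
$$
The event $B_z$ depends only on $\mathbf X_S$, and $\mathbf X^{\rm T}(v-\theta')$ is $v_T^{\rm T}\mathbf X_T$ plus a function of $\mathbf X_S$. So (C2) gives $P(B_z\cap F)\ge\delta P(B_z)$. By Step 1,
$$
\mathbb P_n(B_z\cap F)\ge\delta\,\mathbb P_n(B_z)/4-r_k .
$$
The upper level sets of $b''(\mathbf X^{\rm T}\theta')\in(0,1/4]$ are the sets $B_z$. Integrating over levels and applying (S1),
$$
\mathbb E_n\mathrm{KL}\{\mu(\mathbf X^{\rm T}\theta'),\mu(\mathbf X^{\rm T}v)\}\ge\frac{\min(a,a^2)}{12}\{\delta\,\mathbb E_nb''(\mathbf X^{\rm T}\theta')-r_k\}.
$$
Both sides are continuous in the fitted probabilities of $\theta'$, and $a$ does not depend on $\theta'$. The inequality therefore also holds at $\hat\pi$. With $\gamma=\max_{j\in T}|g_j|$, equations (S3) and (S4) now yield
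$$
L_S-L(v)\le\frac{\gamma a}\kappa-\frac{\delta V}{24}\min(a,a^2).\tag{S5}
$$

*Step 3: one offset step.* Choose $j\in T$ with $|g_j|=\gamma$. Define
$$
\Gamma=\max_{|u|\le1/K}\mathbb E_n\{uYX_j-\log(1-\hat\pi+\hat\pi e^{uX_j})\}.
$$
By (S2), $\Gamma\ge z\gamma/K-z^2V$ for all $0\le z\le1$.

If $\gamma\ge\kappa\delta V/24$, the choice $z=\kappa\delta/(48K)$ gives $\Gamma\ge V/(2304d)$.

Otherwise the right side of (S5) is negative for $a>1$, and is at most $6\gamma^2/(\kappa^2\delta V)$ for $a\le1$. Taking the supremum over $v$ gives $L_S-L_{\mathcal M}\le6\gamma^2/(\kappa^2\delta V)$. The choice $z=\gamma/(2KV)\le1$ then gives
$$
\Gamma\ge\frac{\gamma^2}{4K^2V}\ge\frac{L_S-L_{\mathcal M}}{24d}.
$$
In both cases, by (S4), $\Gamma\ge(c/d)\min\{L_S-L_{\mathcal M},L_S/\log n\}$.

*Step 4: approximate fits.* Let $\theta\in\Theta_S$ satisfy $L(\theta)\le L_S+\zeta$. By (S3) and Pinsker's inequality,
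$$
\mathbb E_n|\hat\pi-\mu(\mathbf X^{\rm T}\theta)|\le(\zeta/2)^{1/2}.
$$
For $|z|\le1$, the map $\pi\mapsto\log(1-\pi+\pi e^z)$ is $(e-1)$-Lipschitz. Hence
$$
\inf_uL(\theta+ue_j)\le L_S+\zeta-\Gamma+(e-1)(\zeta/2)^{1/2}\le L_S-\Gamma+2n^{-2}.\qquad∎
$$

### S3. Proof of Theorem 3.2

Let $c\le1$ be the constant in Theorem 3.1. Put
$$
k_0=\lceil(2/c)d\log^2n\rceil,\qquad \Delta_k=L_{S_k}-L_{\mathcal M},\qquad R=C_0D\lambda/n .
$$
Since $s\le d$ and $\lambda\ge\log p$, we can choose the absolute constant $C_0$ so that $R$ exceeds the second threshold in (1) whenever $|S|\le k_0$, and so that $cR/(d\log n)\ge8\lambda/n$.

Suppose that $k\le\min(\hat k,k_0)$ and $\Delta_k>R$. Since $L_{S_k}\ge\Delta_k$, Theorem 3.1 gives
$$
\Delta_{k+1}\le\Delta_k-\frac{c\Delta_k}{d\log n}+\frac3{n^2}\le\Big(1-\frac c{2d\log n}\Big)\Delta_k .
$$
In particular, $L(\theta_k)-L(\theta_{k+1})\ge4\lambda/n-\zeta\ge\lambda/n$, so the step is accepted and $\hat k>k$.

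If this held for every $k\le\min(\hat k,k_0)$, we would have $\hat k>k_0$ and $\Delta_{k_0}\le1/n<R$, a contradiction. So $\Delta_k\le R$ for some $k\le\min(\hat k,k_0)$. The quantity $nL(\theta_k)+k\lambda$ does not increase along accepted steps. Its final value is therefore at most $nL_{\mathcal M}+nR+n\zeta+k_0\lambda$. ∎

### S4. Proofs of Theorem 3.3 and its corollaries

Let $L_*$ be the average negative log-likelihood of $\pi_*$, so that $L_{\mathcal M}\le L_*$. Let $\mathcal H_n$ be the sample version of $\mathcal H$. The following lemma uses no condition on the design.

**Lemma S3.** *Under (C3), with probability at least $1-2/p$, for every $k$ and every $\theta$ with at most $k$ nonzero slopes,*
$$
n\{L_*-L(\theta)\}+(\xi/2)n\mathcal H_n(\theta)\le(1-\xi/4)k\lambda+11\lambda,\tag{S6}
$$
$$
\mathcal H(\theta)\le2\mathcal H_n(\theta)+C(k+1)\lambda/n.\tag{S7}
$$

*Proof.* Condition on the covariates. Put $\pi_i=\pi_*(\mathbf X_i)$, $\mu_i=\mu(\mathbf X_i^{\rm T}\theta)$ and $q_i=\lceil n\mu_i\rceil/(n+1)$. Then
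$$
\mu_i\le(1+1/n)q_i,\qquad1-\mu_i\le(1+1/n)(1-q_i),\qquad h^2(\mu_i,q_i)\le1/n .
$$
The vector $(q_i)$ is determined by $n(n-1)$ comparisons of the form $\mathbf X_i^{\rm T}\theta>t$. For a fixed support, the sets $\{(x,t):x^{\rm T}\theta>t\}$ have VC dimension at most $k+1$. So there are at most $p^kn^{2(k+1)}$ such vectors.

Fix one of them, and let $\ell$ be its log-likelihood ratio against $(\pi_i)$. Put $a=1/(1+\xi/2)$. Hölder's inequality gives
$$
q_i^a\pi_i^{1-a}+(1-q_i)^a(1-\pi_i)^{1-a}\le\{1-h^2(q_i,\pi_i)\}^{2(1-a)} .
$$
Thus $\exp\{a\ell+2(1-a)\sum_ih^2(q_i,\pi_i)\}$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-1/p$, its exponent is at most $k(\log p+2\log n)+5\log p$ for all $k$ and all the vectors. Since $h$ is a metric, passing from $q_i$ back to $\mu_i$ gives
$$
an\{L_*-L(\theta)\}+(1-a)n\mathcal H_n(\theta)\le k(\log p+2\log n)+7\log p .
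$$
Dividing by $a$ and using (C3) proves (S6).

For (S7), consider the sets $\{x:h^2(\mu(x^{\rm T}\theta),\pi_*(x))>l/n\}$ for $l=1,\dots,n$. Each has the form
$$
\{x^{\rm T}\theta<t_l^-(x)\}\cup\{x^{\rm T}\theta>t_l^+(x)\},
$$
with extended real functions $t_l^\pm$ that do not depend on $\theta$. These sets have at most $np^k(2n+1)^{2(k+1)}$ traces on $2n$ points. Apply Lemma S1 with $\alpha=1/\{p(p+1)\}$ for each $k$, and average over $l$. The average of the indicators lies between $h^2-1/n$ and $h^2$, which proves (S7). ∎

*Proof of Theorem 3.3.* Add the bound of Theorem 3.2 to (S6) at $\hat\theta$, and use $L_{\mathcal M}\le L_*$. This gives
$$
(\xi/4)\hat k\lambda+(\xi/2)n\mathcal H_n(\hat\theta)\le CD\lambda .
$$
The bound on $\hat k$ follows, and (S7) gives the bound on $\mathcal H(\hat\theta)$. ∎

*Proof of Corollary 3.1.* If $\theta_j=0$, the fitted probability is the same at $\mathbf X$ and $\mathbf X^{(j)}$, and these two vectors have the same law. The triangle inequality gives $I_j\le4\mathcal H(\theta)$. With Theorem 3.3, this proves the first claim.

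Now suppose that every active covariate meets the bound, so that $\mathcal M\subset\widehat{\mathcal M}$. For $j\in\widehat{\mathcal M}\setminus\mathcal M$, we have $L_{\widehat{\mathcal M}\setminus\{j\}}\le L_*$. By (S6), deleting $j$ costs at most $(\hat k+11)\lambda$.

For $j\in\mathcal M$ and $\theta\in\Theta_{\widehat{\mathcal M}\setminus\{j\}}$, inequalities (S6) and (S7) give
$$
n\{L(\theta)-L_{\widehat{\mathcal M}}\}\ge n\{L(\theta)-L_*\}\ge\xi nI_j/16-C(\hat k+1)\lambda .
$$
This exceeds $(\hat k+13)\lambda$ when the constant in the corollary is large enough. ∎

*Proof of Corollary 3.2.* A halfspace on the cube can be written without ties, so it is a pointwise limit of logistic functions. At a misclassified point, $h^2\ge1-2^{-1/2}>1/4$. The error is thus at most $4\mathcal H(\hat\theta)$. Apply Theorem 3.3 with Example 3 for the first claim. For the second, use Example 1 with the unflipped vector as the latent variable and $\nu=2\delta$. ∎

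### S5. Proof of Theorem 3.4

*Step 1: the number of updates.* An update of the first kind lowers $\mathbb E_n(Y-q)^2$ by at least $\tau_1$. One of the second kind lowers it by $2c_j^2-c_j^2\mathbb P_n(A)\ge\tau_2\ge\tau_1$. Clipping does not increase it, and rounding adds at most $2/n\le\tau_1/2$. So there are at most $2/\tau_1$ updates, and $|S|\le2/\tau_2\le m-1$.

*Step 2: trimming.* The leverages $\tilde{\mathbf X}_{iS}^{\rm T}G(A)^+\tilde{\mathbf X}_{iS}$ of the observations in $A$ sum to at most $m$. Each round therefore removes at most $mn/\Lambda$ observations.

In every round but the last, either the rank of $G$ falls or the product of its nonzero eigenvalues is at least halved. For a nonzero $G$ this product is an integer between $1$ and $(nm)^m$. As $m\le n$, there are at most $Cm^2\log n$ rounds. With Step 1, this proves the claim about running time.

There are at most $2/\varepsilon$ strata, so trimming them all removes at most a fraction $Cm^3\log n/(\varepsilon\Lambda)=C\varepsilon$ of the sample.

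For a trimmed stratum $A$, write $\langle u,w\rangle=\mathbb E_n(1_Auw)$ and $\|u\|_r^r=\mathbb E_n(1_A|u|^r)$. Let $\ell$ be affine in $x_S$. The Cauchy–Schwarz inequality and the stopping rule for trimming give $\ell(\mathbf X_i)^2\le2\Lambda\|\ell\|_2^2$ for $\mathbf X_i\in A$. Consequently,
$$
\|\ell\|_2\le(2\Lambda)^{1/2}\|\ell\|_1.\tag{S8}
$$

*Step 3: uniform deviations.* An update is specified by its kind, a stratum label, at most one covariate index, at most $Cm^2\log n$ integer Gram matrices, and one integer vector. The matrices and the vector have dimension at most $m$ and entries of absolute value at most $n^2$.

Hence all possible triples $(q,S,A)$ lie in a nonrandom family of size at most $e^N$, where $N=(d\log n/\varepsilon)^{C'}\log p$ for an absolute constant $C'$. In each triple, $A$ depends only on $x_S$.

Let $\Pi$ be the sample least squares projection onto affine functions of $x_S$ within $A$, and let $T=\mathcal M\setminus S$. If the exponent in the sample size condition is large enough, then with probability at least $1-1/p$, every triple satisfies:

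- (a) $\|\Pi(Y-\pi_*)\|_2^2\le\tau_1$, and $\langle Y-\pi_*,X_j\rangle^2\le\tau_2$ for all $j$;
- (b) $\mathbb P_n(A\cap\{|\mathbf X^{\rm T}\beta-t|\ge\kappa\|\beta_T\|_1\})\ge\delta\,\mathbb P_n(A)-\delta\varepsilon^2/2$ for all real $t$;
- (c) $E|q-\pi_*|\le\mathbb E_n|q-\pi_*|+\varepsilon$.

For (a), condition on the covariates and apply Hoeffding's inequality along an orthonormal basis of the range of $\Pi$, and along each $1_AX_j$. The two quantities are then at most $CmN/n$ and $CN/n$.

For (b), condition (C2) bounds the population probability below by $\delta P(A)$. For each $A$, the sets involved have at most $(2n+1)^2$ traces on $2n$ points. Lemma S1 is too coarse here, but the ordinary VC inequality bounds all deviations by $C(N/n)^{1/2}$. This suffices because $\delta\ge d^{-1/2}$.

Statement (c) follows from Hoeffding's inequality and a union bound.

*Step 4: one stratum at termination.* Let $A$ be a final trimmed stratum with $\alpha=\mathbb P_n(A)\ge\varepsilon^2$, and let $q_0$ be its left endpoint. No update is available, so (a) gives
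$$
\|\Pi(\pi_*-q)\|_2\le2\sqrt{\tau_1},\qquad|\langle\pi_*-q,X_j\rangle|\le2\sqrt{\tau_2}\quad(j\in T).\tag{S9}
$$

Split the observations in $A$ into two sides, according to whether $\pi_*>q_0$. By monotonicity, there is $t$ such that $u=\mathbf X^{\rm T}\beta-t$ is nonnegative on the first side and nonpositive on the second. Write $u=\ell+\beta_T^{\rm T}\mathbf X_T$ with $\ell$ affine in $\mathbf X_S$, and put $W=\|u\|_1$.

By (b), $W\ge\kappa\delta\alpha\|\beta_T\|_1/2$. Therefore
$$
\|\beta_T\|_1\le2\sqrt d\,W/\alpha,\qquad\|\ell\|_1\le W+\alpha\|\beta_T\|_1\le3\sqrt d\,W .
$$
Combining these bounds with (S8), (S9) and $|q-q_0|\le\varepsilon$ yields
$$
\langle\pi_*-q_0,u\rangle\le\varepsilon W+6\sqrt{2\tau_1\Lambda d}\,W+4\sqrt{\tau_2d}\,W/\alpha\le(10\varepsilon+4\varepsilon^2/\alpha)W.\tag{S10}
$$

Let $e_+$ and $e_-$ be the contributions of the two sides to $\|\pi_*-q_0\|_1$. If $W=0$, one side is empty. Otherwise one side contributes at least $W/2$ to $W$. On that side, $|\pi_*-q_0|$ and $|u|$ are similarly ordered. Every term of $\langle\pi_*-q_0,u\rangle$ is nonnegative, so Chebyshev's sum inequality gives
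$$
\langle\pi_*-q_0,u\rangle\ge\min(e_+,e_-)\,W/(2\alpha).
$$
In either case, using (S10), $\min(e_+,e_-)\le20\varepsilon\alpha+8\varepsilon^2$.

The constant function lies in the range of $\Pi$, so (S9) also gives $|e_+-e_-|\le\varepsilon\alpha+2\sqrt{\tau_1}\le\varepsilon\alpha+\varepsilon^2$. It follows that
$$
\|\pi_*-q\|_1\le C(\varepsilon\alpha+\varepsilon^2).
$$

*Step 5: summation.* Sum the last bound over at most $2/\varepsilon$ strata. The smaller strata and the removed observations have total frequency at most $C\varepsilon$. Hence $\mathbb E_n|q-\pi_*|\le C\varepsilon$, and (c) gives the risk bound.

If $j\notin S$, then $q(\mathbf X)=q(\mathbf X^{(j)})$. So $E|\pi_*(\mathbf X)-\pi_*(\mathbf X^{(j)})|\le2E|q-\pi_*|$, which proves the screening claim. ∎

### S6. Proofs for Section 4

*Examples 1–3.* Suppose that $X_j$, $j\in T$, are independent and bounded by $K$, with variances at least $\nu$. Let $U=v^{\rm T}\mathbf X_T-t$. Expanding the fourth central moment gives
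$$
E(U-EU)^4\le(3+4K^2/\nu)\,\mathrm{var}(U)^2 .
$$
Hence $EU^4\le56(K^2/\nu)(EU^2)^2$. Also $EU^2\ge\nu\|v\|_2^2\ge\nu\|v\|_1^2/s$. The Paley–Zygmund inequality gives $P(U^2\ge EU^2/2)\ge\nu/(224K^2)$.

For Example 1, apply this conditionally on the latent variable and on $\mathbf X_{T^c}$.

For Example 2, color the graph with $\Delta+1$ colors. Choose a color class within $T$ carrying at least a fraction $1/(\Delta+1)$ of $\|v\|_2^2$. Its members are independent given all other covariates, so the same bound applies.

For Example 3, condition on everything except a coordinate with $|v_j|\ge\|v\|_1/s$. The two possible values of $U$ differ by $2|v_j|$, so one has absolute value at least $|v_j|$. ∎

*Proof of Proposition 4.1.* By the Gilbert–Varshamov bound, there are at least $\exp\{cs\log(p/s)\}$ supports of size $s$ with pairwise symmetric differences at least $s/2$. Give every nonzero slope the value $\{c_1\log(p/s)/n\}^{1/2}$, with $c_1\le1$, and set the intercept to zero.

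For two such vectors, the sample Kullback–Leibler divergence is at most $n\|\beta-\beta'\|_2^2/8$. By the Paley–Zygmund inequality, $|\mathbf X^{\rm T}(\beta-\beta')|^2\ge\|\beta-\beta'\|_2^2/2$ with probability at least $1/12$. Both linear predictors lie in $[-7,7]$ except with probability $2/49$. Their expected squared Hellinger distance is thus at least $c\|\beta-\beta'\|_2^2$. Fano's inequality, with $c_1$ small, completes the proof. ∎

*Proof of Proposition 4.2.* For a support $M$ of size $s$, let $Z=\sum_{j\in M}X_j$. Give the sign vector a law proportional to $e^{-|Z|}$, and let $Y=1\{Z>0\}$. The overlap is at least $1/(1+e^2)>1/9$.

Let $f_M$ be the density of $(\mathbf X,Y)$ relative to the uniform law, and take inner products under the uniform law. The normalizing constant is at least $cs^{-1/2}$, so $\|f_M-1\|^2\le C\sqrt s$.

Fix $r=\lceil2a\rceil+4$. Given $Z$, any $l\le r$ active coordinates are a sample without replacement. Each of their patterns thus has probability $2^{-l}+O_r\{(|Z|+1)/s\}$. Moreover, $P(Z=z)\le e^{1-|z|}$ and $Y$ is a fair coin. The joint density of those coordinates and $Y$ is therefore $1+O_r(1/s)$. Integrating out the coordinates that are not shared gives
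$$
|\langle f_M-1,f_{M'}-1\rangle|\le C_r/s^2\qquad\text{if }|M\cap M'|\le r .
$$

Choose a prime $\ell\in[p/(2s),p/s]$, so that $\ell\ge\sqrt{p/2}\ge s$. Evaluate the polynomials of degree at most $r$ over $\mathbb F_\ell$ at $s$ points. For $s>r$, their graphs give $\ell^{r+1}$ supports with pairwise intersections at most $r$.

Put $\tau^2=2C_r/s^2$. Suppose that, for $J$ of these supports, the expectation of a query differs from its uniform value by more than $\tau$. The Cauchy–Schwarz inequality gives $J^2\tau^2\le CJ\sqrt s+J^2\tau^2/2$. Hence $J=O_r(s^{5/2})$.

Answer every query with its uniform value, and count the error of the output classifier as one more query. The fraction of supports for which some answer is inadmissible is $O_r(p^as^{5/2}/\ell^{r+1})=o(1)$. For the other supports, the error is at least $1/2-\tau$. Averaging over supports and over the algorithm's randomness proves the claim. ∎

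*Proof of Proposition 4.3.* Let $Z=2Y-1$, $U$ and $X_4,\dots,X_p$ be independent uniform signs. Let $B,B'$ be further independent fair bits in $\{0,1\}$. Define
$$
X_1=U+(BB'+1/n)Z,\qquad X_2=U-(BB'+1/n)Z,\qquad X_3=BZ .
$$
Then $Y=1\{X_1>X_2\}$. The covariance of $(X_1,X_2,X_3)$ converges to a nonsingular matrix.

With probability tending to one, each value of $(U,Z)$ occurs together with $B=0$ in at least $n/10$ observations. Any fit that uses one of $X_1,X_2$, possibly with $X_3$, and has loss at most one then has a bounded coefficient on that covariate. Dropping the term $Z/n$ changes its loss by $O(1/n)$.

For a sign covariate independent of fair coin responses, the maximized log-likelihood ratio against the fair coin exceeds $t$ with probability at most $(n+1)^2e^{-t}$. This holds because, given the covariate, the fit takes at most $(n+1)^2$ values.

At the first step, the gain of $X_3$ tends to $(\log2)/2$. The gains of $X_1$ and $X_2$ are at most $(\log2)/8+o_P(1)$, their mutual information with $Y$ once $Z/n$ is dropped. All other gains are uniformly $o_P(1)$. So $X_3$ is selected, unless the algorithm stops at once.

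The observations with $B=1$ can then be fitted perfectly, so any further gain must come from those with $B=0$. There $Y$ is independent of $U,X_4,\dots,X_p$. A second step is thus accepted with probability at most $p(n+1)^2e^{C-\lambda}+o(1)$, which tends to zero by (C3). Every classifier based on $X_3$ alone has error at least $1/4$. ∎
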